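# A Recurrent Reverse War of Attrition and Endogenous Staggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-horizon version of the reverse war of attrition (RWoA). Two identical firms repeatedly shut down to renew a productive buffer. A shutdown diverts rent to the rival and exposes it to a buffer-dependent penalty, but does not change its rate of wear. We assume that the discounted marginal penalty rises with the age of the buffer, and that very short and very long cycles are wasteful. For every initial distribution of buffers, a symmetric equilibrium in committed calendars exists, and the law of its renewal dates is unique. Each firm randomizes only once. The equilibrium converges exponentially fast to uniform staggering, even from a perfectly synchronized start. No shocks are needed, and the discount rate need not be small. In the corresponding mean field game, the conclusions hold for all equilibria and without commitment. Convexity of the penalty is not enough: with a linear penalty, we construct an equilibrium with perpetual aggregate waves.

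## 1 Introduction

Why would identical firms that start in step end up taking turns? Plants commissioned together need their first overhaul at about the same time. Retailers that restock after a common shock run low together. If each firm follows its own optimal cycle, the initial coincidence repeats forever. Yet the standard models of lumpy adjustment, such as Taylor (1980) and Caplin and Spulber (1987), begin with firms spread uniformly over the cycle.

The reverse war of attrition of Stańczak and Struski (2026) contains a force that could spread them out. Waiting earns a rent and depletes a productive buffer, and a firm still waiting when its rival moves pays a penalty that depends on what remains. In the unique symmetric equilibrium, adjustment dates are dispersed. That analysis covers a single episode with a given buffer, and later cycles are treated as separate problems. But the date of one renewal determines the buffer carried into the next encounter. Whether dispersion accumulates, disappears, or turns into waves depends on this link.

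We solve the game in which the episodes are linked. Theorem 1 establishes existence and uniqueness of symmetric equilibrium play from every initial distribution of buffers. One uniform random number determines a firm's entire calendar. Theorem 2 shows that cycle lengths converge to a constant $P$, that the adjustment rate converges to $1/P$, and that the distribution of buffer ages converges to the uniform distribution. The last two limits are reached at an exponential rate that does not depend on the initial condition. The timing that Taylor assumed is thus the long-run outcome of the game, with both period and phases determined in equilibrium.

Two ideas drive the results. The first is a comparison principle: the gap between the cumulative adjustments in two equilibria never leaves the range that it occupied over one buffer lifetime. This gives uniqueness, although more frequent renewal by the rival makes one's own renewal more valuable. The second uses the late-mover penalty, which ties the *density* of moves at each date to *cumulative* moves at neighboring dates. That relation forces the gap to contract.

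Our assumptions are substantive. The rival's outage raises the waiting rent and triggers a penalty, but it does not accelerate depletion; any extra strain is priced in the penalty. The penalty $\Lambda$, as a function of buffer age, satisfies a curvature condition that reads $\Lambda''>r\Lambda'$ at operating ages in the smooth case, where $r$ is the discount rate. The penalty may be arbitrarily small. Two further inequalities keep cycle lengths away from their physical limits. Proposition 3 shows that convergence can fail if the curvature condition is weakened to convexity.

In the two-firm game we study symmetric equilibria in committed dates, as Stańczak and Struski do. Both restrictions disappear in a continuum of interacting firms. That version is a mean field game, with the aggregate feedback that their continuum of disjoint markets leaves out.

Section 2 reviews related work. Section 3 defines the game. Section 4 derives the structure of optimal calendars. Section 5 proves existence and uniqueness. Section 6 studies the long run, Section 7 treats the continuum, and Section 8 concludes.

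## 2 Related Work

### 2.1 Timing Games with Repeated Moves

The waiting rents, productive buffer, late-mover penalty, and tie convention come from Stańczak and Struski (2026). Their indifference condition is a linear Volterra equation, solved forward from one unknown date. Ours is nonlinear and looks both backward and forward over endogenous intervals, so that method is unavailable.

The closest result on repeated moves is due to Mazorra, Schlegel, and Mamageishvili (2026). In their finite-horizon game, players pay for any number of attempts to be first after a randomly arriving opportunity. They prove that the symmetric equilibrium is unique and is generated by one random date and a successor map. For two players, they also point out that the distributions of later attempts flatten toward uniformity. We therefore claim no novelty for the single-draw structure as such. Their equilibrium is determined by a zero-profit condition, in a game without discounting, wear, or inherited buffers. Our game has no such condition. Periodic strategies with a random phase also appear in the FlipIt game of van Dijk et al. (2013).

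### 2.2 Staggering, Synchronization, and Replacement Echoes

Ball and Cecchetti (1988) obtain staggering from imperfect information, Ball and Romer (1989) from firm-specific shocks, and Bhaskar (2002) from interaction within and across industries. These papers ask which arrangements of fixed-length contracts are equilibria. Caballero and Engel (1991) obtain convergence to a uniform cross-section from idiosyncratic shocks or heterogeneity. In deterministic vintage models, replacement echoes can last forever (Boucekkine, Germain, and Licandro, 1997).

Bénabou (1989) is an important precursor for strategic desynchronization. His firms randomize to deter speculative storage, and fresh randomization in each cycle drives the cross-section to a steady state. In our game no randomness enters after date zero, and cycles become exactly periodic in the limit. Dispersion results from firms' responses to one another.

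### 2.3 Mean Field Games and Methods

Uniqueness and long-run convergence in mean field games usually rest on the monotonicity condition of Lasry and Lions (2007), often together with diffusion (Cardaliaguet and Porretta, 2019). Alvarez, Lippi, and Souganidis (2023) study small perturbations of a price-setting game with complementarities and Brownian shocks. Our results are global, there is no diffusion, and Lasry–Lions monotonicity can fail (Section 7).

Several tools are borrowed. Lemma 1 uses systematic sampling (Madow, 1949), in the manner of dependent rounding for lot-sizing (Bertsimas, Teo, and Vohra, 1999). Lemma 2 is a crossing argument of the kind used by Aubry and Le Daeron (1983). Proposition 2 adds two optimality conditions, as in Rosen (1965), using the truncations familiar from variational inequalities. Appendix A.2 follows the bifurcation method of Crandall and Rabinowitz (1971).

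## 3 The Recurrent Reverse War of Attrition

### 3.1 Players, Calendars, and the Buffer

Two identical players discount at rate $r>0$ over $[0,\infty)$. A move takes a player from the waiting state $W$ to the adjustment state $A$. After a downtime $d>0$, the player returns to $W$ with a full buffer. We measure depletion by *age*, the time since the last move. The buffer is exhausted at age $T>d$.

A *calendar* is a sequence $\tau=(\tau_n)_{n\ge0}$ with
$$
-T\le\tau_0\le0\le\tau_1,\qquad d\le\tau_{n+1}-\tau_n\le T .
$$
Calendars form a compact metrizable space in the product topology. Two consecutive dates form a *cycle*. Age at $t\ge0$ is $a(t)=t-\max\{\tau_n:\tau_n\le t\}$.

The date $\tau_0$ is inherited. It is drawn independently for each player from a distribution $\nu$ on $[-T,0)$ and is known only to its owner. The remaining dates are chosen privately at date zero. A *strategy* is a probability distribution on calendars under which $\tau_0$ has law $\nu$. The leading case is the *synchronized start*, in which $\nu$ is the point mass at $-d$. Information is then complete, and both buffers are full at date zero.

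### 3.2 Waiting Flows and the Late-Mover Penalty

A player in $A$ earns nothing. A player in $W$ earns $g_0(a)>0$ while the rival is in $W$, and $g_1(a)=g_0(a)+\delta$ while the rival is in $A$. Here $\delta\ge0$, and $g_0$ is continuously differentiable on $[d,T]$ with $g_0'<0$. Each move costs $\kappa\ge0$.

Whenever the rival moves at a date $t>0$, the player pays $\Lambda(a(t))$. The function $\Lambda$ is nondecreasing on $[0,T]$, with Lipschitz constant $L$. It may vanish during downtime, but need not. Adding a constant to $\Lambda$ changes no best response, so we set $\Lambda(0)=0$. Ties are resolved by random priority. Moves at date zero are treated as part of the initial condition and trigger no penalty. By Lemma 3 below, no such moves occur from the synchronized start.

Define the wear cost and the full cost of a move by
$$
c(a)=g_0(d)-g_0(\max\{a,d\}),\qquad k=\kappa+g_0(d)\frac{1-e^{-rd}}{r}.
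$$
Thus $c$ is Lipschitz, vanishes on $[0,d]$, and is strictly increasing on $[d,T]$.

### 3.3 Expected Cost Against a Mixed Rival

The *path* of a strategy is
$$
M(t)=\mathbb E\,\#\{n\ge0:\tau_n\le t\},\qquad t\in\mathbb R .
$$
A rival with path $M$ is in $A$ at date $t$ with probability $Z(t)=M(t)-M(t-d)$. Up to terms that a player cannot affect, its expected payoff is minus
$$
\begin{aligned}
J(\tau;M)={}&k\sum_{n\ge1}e^{-r\tau_n}+\int_0^\infty e^{-rt}\Big[c(a(t))+\delta Z(t)\mathbf 1\{a(t)<d\}\Big]dt\\
&+\int_{(0,\infty)}e^{-rt}\,\frac{\Lambda(a(t-))+\Lambda(a(t))}{2}\,dM(t).
\end{aligned}\tag{1}
$$
A calendar is *optimal* if it minimizes (1) among calendars with the same $\tau_0$. A strategy is a *symmetric equilibrium* if almost every calendar it draws is optimal against its own path. We call that path an *equilibrium path*.

Suppose that $M$ has a bounded density $m$ on $(0,\infty)$. Convergence of calendars implies convergence of ages almost everywhere, so $J(\cdot;M)$ is continuous. The set of calendars with given $\tau_0$ is compact and varies continuously with $\tau_0$. By the maximum theorem, the optimal calendars form a compact set and admit a measurable selection. A strategy then minimizes expected cost if and only if it is concentrated on optimal calendars.

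### 3.4 Assumptions

**Assumption 1 (Accelerating exposure).** $\Lambda(a)=\int_0^a e^{ry}w(y)\,dy$, where $w:[0,T]\to[0,\infty)$ is right-continuous, nondecreasing, and strictly increasing on $[d,T]$.

Thus $w(a)=e^{-ra}\Lambda'(a)$ is the marginal penalty, discounted to the last move. We write $dw$ for its Stieltjes measure on $[0,T]$, with $w(0-)=0$.

**Assumption 2 (Interior cycles).** There are $\ell_0>d$ and $\ell_1\ge2\ell_0$ with $\ell_0+\ell_1\le T$ such that
$$
\ell_0\,[c(T)+3L]<k,\qquad \int_0^{\ell_1/2}e^{-ra}\big[c(a+\ell_1/2)-c(a)\big]da>k+\delta d. \tag{2}
$$

The first inequality makes a very short cycle not worth its cost. The second makes it worthwhile to renew before exhaustion.

For example, take $c(a)=\gamma(a-d)^+$ and $\Lambda(a)=\lambda[(a-d)^+]^2$, with $rT\le1$. For any $k,\lambda>0$ and $\delta\ge0$, both assumptions hold if $\gamma$ is large and $d$ is then taken small. We maintain both assumptions except in Section 6.2.

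## 4 Cycle Lengths, Atoms, and the Single Draw

Call $N:\mathbb R\to[0,\infty)$ *admissible* for $\nu$ if it is nondecreasing and right-continuous, agrees with the CDF of $\nu$ on $(-\infty,0)$, and satisfies
$$
N(t)-N(t-d)\le1\le N(t)-N(t-T),\qquad t\ge0. \tag{3}
$$
The path of every strategy is admissible. Given an admissible $N$, let $Q(x)=\min\{t:N(t)\ge x\}$. Its *single-draw strategy* is
$$
\tau_n=Q(n+U),\qquad n\ge0,\qquad U\text{ uniform on }(0,1).
$$

**Lemma 1 (Reduction to paths).** *Let $M$ be a path with bounded density $m$ on $(0,\infty)$, and let $N$ be admissible. The single-draw strategy has path $N$. Among strategies with that path it has the lowest expected cost against $M$, namely*
$$
\begin{aligned}
C(N;M)={}&\int_0^\infty e^{-rt}\Big\{rk\,[N(t)-1]+\delta Z(t)[N(t)-N(t-d)]\Big\}dt\\
&+\int_0^\infty\!\!\int_{t-T}^t e^{-rt}\big[c'(t-s)+\Lambda'(t-s)m(t)\big]\big(1-N(t)+N(s)\big)^+ds\,dt .
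\end{aligned}\tag{4}
$$
*Consequently, $M$ is an equilibrium path if and only if it minimizes $C(\cdot;M)$ over admissible paths.*

*Proof.* The number of single-draw dates in $(s,t]$ is $\#\{n\ge0:N(s)<n+U\le N(t)\}$. Its mean is $N(t)-N(s)$, and it always equals the floor or the ceiling of that mean. Hence (3) makes the calendar feasible, and its path is $N$.

Under any strategy with path $N$, Markov's inequality shows that $(s,t]$ contains no move with probability at least $(1-N(t)+N(s))^+$. The single draw attains this bound on every interval. For $f=c$ and $f=\Lambda$,
$$
f(a(t))=\int_{t-T}^t f'(t-s)\,\mathbf 1\{\text{no move in }(s,t]\}\,ds,\qquad f'\ge0 .
$$
The expectations of the other terms in (1) depend only on $N$. This proves (4). The last statement follows from Section 3.3. ∎

The existence proof uses a smoothed game, so we state the next two lemmas for that game as well. For $0<\varepsilon<d$, replace $dM$ in the last term of (1) by
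$$
\mu_\varepsilon(dt)=\varepsilon^{-1}[M(t+\varepsilon)-M(t)]\,dt,
$$
and call the resulting cost $J_\varepsilon$. The original game is the case $\varepsilon=0$, with $\mu_0=dM$ on $(0,\infty)$.

**Lemma 2 (No nested cycles).** *Let $0\le\varepsilon<d$. Two calendars that are optimal against the same path cannot have cycles $(u,v)$ and $(u',v')$ with $u<u'<v'<v$. Hence, in a symmetric equilibrium, every cycle $(u,v)$ of every optimal calendar satisfies $M(v-)-M(u)\le1$.*

*Proof.* Exchange the tails, so that $u$ is followed by $v'$ and $u'$ by $v$. Both new calendars are feasible and keep their inherited dates. The combined cost of moves and of overlapping downtime is unchanged.

The unordered pair of ages is also unchanged, except on $[v',v)$, where the age $t-u$ is replaced by the smaller age $t-u'\ge d$. Combined wear falls strictly and combined penalties fall weakly. This contradicts optimality.

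Thus no optimal calendar has two dates in $(u,v)$. Taking expectations gives the last statement. ∎

**Lemma 3 (Cycle lengths and no positive-time atoms).** *Let $0\le\varepsilon<d$, and consider a symmetric equilibrium.*

*(i) Every optimal calendar has $\tau_{n+1}-\tau_n>\ell_0$ for $n\ge0$, and $\tau_{n+1}-\tau_n<\ell_1$ for $n\ge1$.*

*(ii) On $(0,\infty)$, the measure $\mu_\varepsilon$ has a density bounded by a constant $K$ that is independent of $\varepsilon$ and $\nu$.*

*Proof.* (i) Suppose a cycle starts at a chosen date $u$ and has length at least $\ell_1$. Insert a move at $u+\ell_1/2$. Valued at that date, the move costs at most $k+\delta d$. It weakly lowers penalties, and it saves at least the integral in (2) in wear. The insertion is therefore profitable.

Next suppose that $u<v<v_+$ are consecutive dates with $v-u\le\ell_0$. Deleting $v$ is feasible, because $v_+-u<\ell_0+\ell_1\le T$. Valued at $v$, deletion saves at least $k$. It raises ages by at most $\ell_0$, and only on $[v,v_+]$. The added wear is at most $\ell_0c(T)$. By Lemma 2, and because an interval shorter than $d$ contains at most one move,
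$$
\mu_\varepsilon([v,v_+])\le M(v_++\varepsilon)-M(v-)\le3 .
$$
The added penalty is thus at most $3L\ell_0$. By (2), deletion is profitable.

(ii) Let $D$ be the set of positive dates of optimal calendars, and put $h_0=(\ell_0-d)/2$. Take $v\in D$, with successor $v_+$ in an optimal calendar, and take $0<h<\min\{v,h_0\}$. By (i), it is feasible to advance $v$ to $v-h$.

On $(v-h,v]$, the penalty per rival move falls from at least $\frac12\Lambda(d+h_0)>0$ to at most $Lh$. On $(v,v_+]$ it rises by at most $Lh$. Moreover $\mu_\varepsilon((v-h,v_+])\le4$. Valued at $v$, all other costs rise by at most a constant times $h$. Optimality therefore requires
$$
\mu_\varepsilon((v-h,v])\le Kh, \tag{5}
$$
where $K$ depends only on the primitives.

An interval of positive dates that does not meet $D$ has no $dM$-mass. Let $\varepsilon=0$ and $0<s<t<s+h_0$. The mass of $(s,t]$ is then the supremum of the masses of $(s,v]$ over $v\in D\cap(s,t]$. By (5), it is at most $K(t-s)$.

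If $\varepsilon>0$, divide (5) by $h$ and let $h\downarrow0$. This shows that $[v,v+\varepsilon)$ has $dM$-mass at most $K\varepsilon$ for every $v\in D$. For $t\ge0$, the mass of $(t,t+\varepsilon]$ is the supremum of the masses of $[v,t+\varepsilon]$ over $v\in D\cap(t,t+\varepsilon]$. Hence $M(t+\varepsilon)-M(t)\le K\varepsilon$. ∎

From now on $\varepsilon=0$, except in Appendix A.1. By Lemma 3, every equilibrium path is Lipschitz on $[0,\infty)$, so Lemma 1 applies to it.

**Proposition 1 (One draw determines the calendar).** *In a symmetric equilibrium, every cycle $(u,v)$ of an optimal calendar with $u>0$ satisfies $M(v)-M(u)=1$. The chosen dates $(\tau_n)_{n\ge1}$ have the same joint law as under the single-draw strategy of $M$.*

*Proof.* Lemma 2 and continuity give $M(v)-M(u)\le1$ whenever $v>0$. Suppose $u>0$ and the inequality is strict. Then some slightly larger interval of positive dates has mass less than one. With positive probability, the equilibrium calendar has no date in that interval. It then has a cycle strictly containing $[u,v]$, contrary to Lemma 2.

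The values of $M$ at a player's positive dates are therefore $\xi,\xi+1,\xi+2,\dots$, for some $\xi\in[M(0),M(0)+1]$. Since $M$ is continuous on $[0,\infty)$, the mean measure of these values is Lebesgue measure on $(M(0),\infty)$. Thus $\xi$ is uniform. Since $M$ has only countably many flat levels, the positive dates are almost surely $Q(\xi),Q(\xi+1),\dots$.

A move at zero has probability $M(0)-1$. By Lemma 2, a calendar with such a move has its first positive date no earlier than a calendar without one. So, almost surely, the move occurs exactly when $\xi>2$. The single-draw strategy has the same description. ∎

## 5 The Symmetric Mixed-Strategy Equilibrium

### 5.1 A Comparison Principle

**Proposition 2 (Comparison).** *Let $M$ and $\hat M$ be equilibrium paths, possibly for different initial distributions, and let $z=M-\hat M$. Let $b\ge0$ and $h\in\mathbb R$. If $z\le h$ on $[b-T,b)$, then $z\le h$ on $[b,\infty)$.*

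*Proof.* *Step 1: two deviations.* Set $\varphi(t)=(z(t)-h)^+$ for $t\ge b-T$, and $\varphi(t)=0$ for earlier $t$. Then $\varphi=0$ on $(-\infty,b)$. For $0\le t-s\le T$, write
$$
X=M(t)-M(s),\qquad Y=\hat M(t)-\hat M(s).
$$
We have $\varphi(t)-\varphi(s)=\theta(X-Y)$ for some $\theta=\theta(s,t)\in[0,1]$. For $0<\alpha\le1$, the increments of $M-\alpha\varphi$ and $\hat M+\alpha\varphi$ over $(s,t]$ are therefore convex combinations of $X$ and $Y$, with sum $X+Y$. Both paths are admissible for their respective initial distributions. Lemma 1 gives
$$
0\le C(M-\alpha\varphi;M)-C(M;M)+C(\hat M+\alpha\varphi;\hat M)-C(\hat M;\hat M).
$$

The terms in $k$ cancel. The terms in $c'$ have a nonpositive sum, because $x\mapsto(1-x)^+$ is convex. The terms in $\delta$ sum to
$$
-\alpha\delta\int_0^\infty e^{-rt}\,\theta(t-d,t)\,[Z(t)-\hat Z(t)]^2dt\le0 .
$$
Hence the terms in $\Lambda'$ have a nonnegative sum.

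Divide that sum by $\alpha$ and let $\alpha\downarrow0$. The difference quotients are bounded, so dominated convergence applies. The kinks are harmless: for fixed $s$, the density $m(t)$ vanishes almost everywhere on $\{t:X=1\}$, and likewise $\hat m(t)$ on $\{t:Y=1\}$. Put
$$
\bar X=\min\{X,1\},\qquad \bar Y=\min\{Y,1\},\qquad t_s=\max\{s,b\},
$$
$$
p_s(y)=(z(s)+y-h)^+-(z(s)-h)^+ .
$$
Since $e^{-rt}\Lambda'(t-s)=e^{-rs}w(t-s)$ almost everywhere, the limit is
$$
0\le\int_{b-T}^\infty e^{-rs}I(s)\,ds,\qquad I(s)=\int_{t_s}^{s+T}w(t-s)\,p_s(X-Y)\,\partial_t(\bar X-\bar Y)\,dt. \tag{6}
$$

*Step 2: the sign of $I(s)$.* Fix $s>b-T$. For almost every $t$,
$$
p_s(X-Y)\,\partial_t(\bar X-\bar Y)\le p_s(\bar X-\bar Y)\,\partial_t(\bar X-\bar Y). \tag{7}
$$
Indeed, the two sides agree if $X,Y<1$, and both vanish if $X,Y\ge1$. If $X\ge1>Y$, then $X-Y\ge\bar X-\bar Y$ and the derivative is nonpositive. If $Y\ge1>X$, both signs are reversed. In either case (7) follows because $p_s$ is nondecreasing.

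The right side of (7) is the derivative of the Lipschitz function
$$
B_s(t)=\int_0^{\bar X-\bar Y}p_s(y)\,dy .
$$
We have $B_s\ge0$ because $p_s(0)=0$, and $B_s(s+T)=0$ by (3). Integration by parts and Assumption 1 give
$$
I(s)\le-w(t_s-s)B_s(t_s)-\int_{(t_s-s,T]}B_s(s+a)\,dw(a)\le0 .
$$
By (6), $I(s)=0$ for almost every $s$. For each such $s$, continuity of $B_s$ and strict monotonicity of $w$ imply
$$
B_s(t)=0\qquad\text{for }\max\{s+d,b\}\le t\le s+T. \tag{8}
$$

*Step 3: no first violation.* Suppose that $t^*=\inf\{t\ge b:z(t)>h\}$ is finite. Choose $t\in[t^*,t^*+\ell_0-d)$ with $z(t)>h$. Then choose $s$ satisfying (8), with $t-\ell_0<s<\min\{t-d,t^*\}$.

We have $z(s)\le h$. All equilibrium cycles are longer than $\ell_0$, so $X,Y\le1$ and $\bar X-\bar Y=z(t)-z(s)$. Therefore $B_s(t)=\frac12(z(t)-h)^2>0$, contrary to (8). ∎

### 5.2 Existence and Uniqueness

**Theorem 1 (Unique symmetric equilibrium play).** *Under Assumptions 1 and 2, a symmetric equilibrium exists for every $\nu$. All symmetric equilibria have the same path $M$, which is Lipschitz on $[0,\infty)$. In each of them, the chosen dates are distributed as $(Q(n+U))_{n\ge1}$, and after date zero the two players almost surely move in strict alternation. If $\nu$ is a point mass, the symmetric equilibrium strategy itself is unique.*

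*Proof.* Appendix A.1 proves existence. Two equilibrium paths for the same $\nu$ agree on $[-T,0)$. Proposition 2 with $b=h=0$, applied in both directions, shows that they agree everywhere. Lemma 3 gives the Lipschitz property, and Proposition 1 gives the law of the dates. Finally, $Q$ is strictly increasing above $M(0)$, and the two players' draws differ almost surely. Their positive dates therefore alternate. ∎

### 5.3 The Indifference Equation and the Staggered Benchmark

For dates $u<v<v_+$ with $M(v)-M(u)=M(v_+)-M(v)=1$, define
$$
\Gamma(v)=rk-c(v-u)+\delta\big[Z(v)-e^{-rd}Z(v+d)\big]+\int_v^{v_+}e^{-r(t-v)}\big[c'(t-v)+\Lambda'(t-v)m(t)\big]dt .
$$
This is the marginal gain from postponing the move at $v$, before counting the risk that the rival moves in the meantime. The integral is the value of having a younger buffer throughout the next cycle.

Suppose $v>T$ lies on an optimal calendar in a symmetric equilibrium, with neighbors $u$ and $v_+$. By Proposition 1, these dates satisfy the unit-mass conditions above. By Lemma 3, small shifts of $v$ in either direction are feasible. Whenever $M$ has a right or left derivative at $v$, the corresponding derivative of (1) with respect to $v$ is
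$$
e^{-rv}\big[\Lambda(v-u)M'(v\pm)-\Gamma(v)\big]. \tag{9}
$$
Where $M$ is differentiable, optimality thus requires
$$
\Lambda(v-u)\,m(v)=\Gamma(v). \tag{10}
$$

Equation (10) is the recurrent counterpart of the Volterra equation. The following converse, like Lemma 1, uses neither Assumption 1 nor Assumption 2.

**Lemma 4 (Verification).** *Let $\tilde M:\mathbb R\to\mathbb R$ be a continuously differentiable bijection with bounded positive derivative and $\tilde M(0)=1$. Suppose that every interval on which it increases by one has length in $[d,T]$, and that it satisfies (10) at every $v\ge0$. Then $M=\max\{\tilde M,0\}$ is an equilibrium path for the initial distribution given by $dM$ on $[-T,0)$.*

*Proof.* The path $M$ is admissible. Let $N$ be admissible and put $\varphi=N-M$, which vanishes before zero. In (4), use $(1-x')^+\ge(1-x)^+-\mathbf 1\{x<1\}(x'-x)$. Fubini's theorem then gives
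$$
C(N;M)-C(M;M)\ge\int_0^\infty e^{-rv}\varphi(v)\big[\Gamma(v)-\Lambda(v-u)m(v)\big]dv=0,
$$
where $u$ and $\Gamma$ are computed from $\tilde M$. Apply Lemma 1. ∎

For a constant density $m=1/P$, equation (10) becomes
$$
\Psi(P):=\int_0^P(1-e^{-ra})\Big[c'(a)+\frac{\Lambda'(a)}{P}\Big]da-\frac{\delta d(1-e^{-rd})}{P}=rk. \tag{11}
$$

**Lemma 5 (Staggered benchmark).** *Equation (11) has exactly one solution $P$ in $[d,T]$, and $\ell_0<P<\ell_1$. The function $M^\star(t)=(1+t/P)^+$ is the equilibrium path when $\nu$ is uniform on $[-P,0)$.*

*Proof.* The penalty term in $\Psi$ is the average over $[0,P]$ of the nondecreasing function $(e^{ra}-1)w(a)$. Hence $\Psi$ is continuous and strictly increasing on $[d,T]$. By (2),
$$
\Psi(\ell_0)\le r\ell_0[c(T)+L]<rk .
$$
By Fubini's theorem, $r$ times the integral in (2) is at most $\int_0^{\ell_1}(1-e^{-ra})c'(a)\,da$. The subtracted term in $\Psi(\ell_1)$ is at most $r\delta d$. Hence $\Psi(\ell_1)>rk$. Now apply Lemma 4 to $\tilde M(t)=1+t/P$. ∎

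## 6 The Long Run of the Buffer Clock

### 6.1 Convergence to Uniform Staggering

Let $M$ be the equilibrium path for an arbitrary $\nu$. Put
$$
z=M-M^\star,\qquad \Delta=\sup_{t<0}|z(t)|\le1 .
$$
Thus $\Delta$ is the Kolmogorov distance between $\nu$ and the staggered distribution. Proposition 2 gives $|z|\le\Delta$ everywhere. For $b\ge0$, define
$$
\overline z(b)=\sup_{t\ge b}z(t),\qquad \underline z(b)=\inf_{t\ge b}z(t),\qquad \operatorname{osc}(b)=\overline z(b)-\underline z(b).
$$
The next lemma does not assume that the support of $dM$ is connected.

**Lemma 6 (Density bounds).** *There is a constant $\beta>0$, independent of $\nu$, such that for almost every $v>2T$,*
$$
-\beta\,[\overline z(v-2T)-z(v)]\le z'(v)\le\beta\,[z(v)-\underline z(v-2T)]. \tag{12}
$$

*Proof.* Let $D$ again be the set of positive dates of optimal calendars. It is closed in $(0,\infty)$, because the optimal calendars form a compact set and $\tau_n\ge(n-1)d$ for $n\ge1$. On $(0,\infty)\setminus D$, the path $M$ is locally constant.

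Take $v\in D$ with $v>T$, with neighbors $u$ and $v_+$ on an optimal calendar. Proposition 1 gives
$$
v-u=P-P[z(v)-z(u)],\qquad v_+-v=P+P[z(v)-z(v_+)] .
$$
Together with Fubini's theorem, it also gives
$$
\int_v^{v_+}w(t-v)m(t)\,dt=\int_{[0,T]}\big(1-M(v+a)+M(v)\big)^+dw(a).
$$
Put $H=c+\Lambda/P$. Subtracting the stationary version of (10), we obtain
$$
\begin{aligned}
\Gamma(v)-\frac{\Lambda(v-u)}{P}={}&H(P)-H(v-u)+\int_P^{v_+-v}e^{-ra}c'(a)\,da\\
&+\int_{[0,T]}\Big[\big(1-\tfrac aP+z(v)-z(v+a)\big)^+-\big(1-\tfrac aP\big)^+\Big]dw(a)\\
&+\delta[z(v)-z(v-d)]+\delta e^{-rd}[z(v)-z(v+d)] .
\end{aligned}
$$

The right side is a sum and integral of nondecreasing Lipschitz functions, each vanishing at zero, of differences $z(v)-z(t)$ with $|t-v|\le T$. Their Lipschitz constants total at most $2P\|c'\|_\infty+L+w(T)+2\delta$. Let $\beta$ be this number divided by $\Lambda(\ell_0)$. Since $\Lambda(v-u)\ge\Lambda(\ell_0)>0$,
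$$
-\beta\,[\overline z(v-T)-z(v)]\le\frac{\Gamma(v)}{\Lambda(v-u)}-\frac1P\le\beta\,[z(v)-\underline z(v-T)]. \tag{13}
$$
At points $v>2T$ of $D$ where $M$ is differentiable, (10) and (13) imply (12).

Now take $v>2T$ outside $D$. Then $z'(v)=-1/P$, so the upper bound in (12) holds. Let $v_0$ be the last point of $D$ before $v$. Every calendar has a date in $(v-T,v]$, so $v_0>v-T>T$.

The path $M$ is constant on $[v_0,v]$. Postponing the move at $v_0$ is unprofitable, so (9) gives $\Gamma(v_0)\le0$. Applying (13) at $v_0$ and using $z(v)\le z(v_0)$, we get
$$
1/P\le\beta\,[\overline z(v_0-T)-z(v_0)]\le\beta\,[\overline z(v-2T)-z(v)] .
$$
This is the lower bound. ∎

**Theorem 2 (Endogenous uniform staggering).** *Let Assumptions 1 and 2 hold, and let $P$ solve (11). There are constants $C_0,\eta>0$, independent of $\nu$, such that every symmetric equilibrium has the following properties.*

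*(i) $|M(t)-1-t/P|\le\Delta$ for all $t\ge0$.*

*(ii) $|m(t)-1/P|\le C_0\Delta e^{-\eta t}$ for almost every $t>2T$.*

*(iii) For $t>3T$, the total variation distance between the law of $a(t)$ and the uniform law on $[0,P]$ is at most $C_0\Delta e^{-\eta t}$.*

*(iv) The sequence $\tau_n-nP$ converges almost surely. Its limit is uniformly distributed on an interval of length $P$.*

*Proof.* Part (i) was noted above. Fix $b\ge0$, and on $[b,\infty)$ define
$$
y_1=\overline z(b)-z,\qquad y_2=z-\underline z(b).
$$
These functions are nonnegative and Lipschitz, and their sum is $\operatorname{osc}(b)$. By Lemma 6, both satisfy $y_j'\le\beta y_j$ almost everywhere after $b+2T$. Hence $e^{-\beta t}y_j(t)$ is nonincreasing there, and
$$
y_j(t)\ge e^{-\beta T}y_j(b+3T)\qquad\text{for }b+2T\le t\le b+3T .
$$
These are constant upper and lower bounds on $z$ over an interval of length $T$. Proposition 2 extends them to all $t\ge b+2T$. Adding the two bounds yields
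$$
\operatorname{osc}(b+2T)\le(1-e^{-\beta T})\operatorname{osc}(b).
$$
Therefore $\operatorname{osc}(b)\le2\Delta(1-e^{-\beta T})^{\lfloor b/(2T)\rfloor}$, and $z(t)$ has a limit $z_\infty$. Part (ii) follows from (12), with $\eta=-\log(1-e^{-\beta T})/(2T)$.

Let $t>3T$. By Proposition 1, $\Pr\{a(t)\ge x\}=(1-M(t)+M(t-x))^+$ for $0\le x\le T$. So $a(t)$ has density $m(t-x)$ on an interval $[0,\ell]$ with $M(t)-M(t-\ell)=1$. This equality implies $|\ell-P|\le P\operatorname{osc}(t-T)$. Part (iii) follows from (ii), after enlarging $C_0$.

Finally, in the single-draw representation, $M(\tau_n)=n+U$ for $n\ge2$. Hence $\tau_n-nP=P[U-1-z(\tau_n)]$, which converges to $P(U-1-z_\infty)$. ∎

The theorem allows $\delta=0$, so the penalty alone produces staggering. If $\delta=0$ and the penalty did not depend on the buffer, the firms' problems would be independent. Two synchronized firms could then follow the same optimal calendar forever. Any penalty that satisfies our assumptions, however small, removes this echo.

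### 6.2 Perpetual Waves Under a Linear Penalty

The pricing application of Stańczak and Struski uses a penalty that is affine in the buffer over the range where it varies. Such a penalty is convex, but its discounted slope is decreasing. The difference matters.

**Proposition 3 (Convexity is not enough).** *Let $\delta=0$, $\Lambda(a)=a$, and $c(a)=\gamma(a-d)^+$. There are positive parameters $\gamma,r,k,d,T$ satisfying Assumption 2, and an initial distribution $\nu$, for which a symmetric equilibrium has a continuous, periodic, nonconstant density $m$.*

The proof is in Appendix A.2.

## 7 A Continuum of Interacting Firms

Consider a unit mass of identical firms whose inherited dates have distribution $\nu$. Let $M(t)$ be cumulative moves per firm, so that $Z(t)$ is the share of firms in state $A$. An operating firm earns $g_0(a)+\delta Z(t)$. Every firm pays the penalty $\Lambda(a)$ per unit mass of moving firms, with the conventions of Section 3.2. An equilibrium is a distribution of calendars under which almost every firm is optimizing against the resulting $M$.

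**Proposition 4 (Mean field equilibrium).** *Under Assumptions 1 and 2, for every $\nu$ this economy has an equilibrium, and all its equilibria have the same aggregate path. Theorem 2 holds, with laws read as cross-sectional distributions. The equilibrium can be played in pure strategies. Almost no firm gains from revising its calendar at any date, even if revision is free.*

*Proof.* A firm's cost is (1), so the equilibrium condition is the one in Section 3.3, and Theorems 1 and 2 apply. For a pure implementation, index firms by $j\in(0,1)$ in the order of their inherited dates, and give firm $j$ the calendar $(Q(n+j))_{n\ge0}$. This is an equilibrium by Lemma 1.

The aggregate path is deterministic, and no single firm affects it. A profitable revision, joined to the firm's earlier moves, would therefore be a profitable deviation at date zero. ∎

This game need not be monotone in the sense of Lasry and Lions. Take $\delta=0$, and let $\sigma_1,\sigma_2$ be uniformly staggered populations with periods $P_1\ne P_2$. Write $J_{ij}$ for the mean cost of $\sigma_i$ against $\sigma_j$, and $\bar\Lambda(P)$ for the average of $\Lambda$ on $[0,P]$. Then
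$$
J_{11}+J_{22}-J_{12}-J_{21}=\frac1r\big[\bar\Lambda(P_1)-\bar\Lambda(P_2)\big]\Big[\frac1{P_1}-\frac1{P_2}\Big]<0,
$$
whereas their condition requires this expression to be nonnegative.

If each renewal is also the occasion for repricing, Theorem 2(iii) says that price ages approach the distribution in Taylor's model. Part (i) says that an unanticipated displacement of the buffers is never amplified in cumulative adjustments.

## 8 Conclusions

Linking RWoA episodes through the buffer turns a model of one dispersed adjustment into a theory of staggering. With accelerating exposure and interior cycles, symmetric equilibrium play is unique, rests on one random draw per firm, and approaches uniform staggering exponentially fast from every initial condition. With a continuum of firms, neither randomization nor commitment is needed. With a linear penalty, aggregate waves can persist.

We have not treated asymmetric equilibria or free revision in the two-firm game, nor lasting acceleration of wear by the rival's outage. In the last case, a firm's cost depends on more than the rival's mean path, so Lemma 1 would need a replacement.

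## Appendix A Details for Existence and Waves

### A.1 Existence

We use the Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided it has a closed graph and nonempty convex values.

The strategies form a convex set that is compact under weak convergence. Weak convergence of strategies implies convergence of their paths at every continuity point of the limit. Increments of paths over intervals of a given length are uniformly bounded.

For $0<\varepsilon<d$, dominated convergence therefore makes $J_\varepsilon$ jointly continuous in the calendar and the rival's strategy. Expected cost is then jointly continuous, and it is affine in the player's own strategy. The best-response correspondence has a fixed point $\sigma_\varepsilon$, with path $M_\varepsilon$. By the selection argument in Section 3.3, $\sigma_\varepsilon$ is concentrated on calendars that are optimal for $J_\varepsilon$.

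Let $\varepsilon\downarrow0$ along a sequence for which $\sigma_\varepsilon$ converges to a strategy $\sigma$, with path $M$. The proof of Lemma 3 gives
$$
M_\varepsilon(t)-M_\varepsilon(s)\le K(t-s+\varepsilon),\qquad 0\le s<t .
$$
So $M$ is $K$-Lipschitz on $(0,\infty)$, and $M_\varepsilon\to M$ pointwise there. The densities of $\mu_\varepsilon$ are bounded by $K$, and $\mu_\varepsilon((s,t])$ differs from $M_\varepsilon(t)-M_\varepsilon(s)$ by at most $K\varepsilon$. Hence these densities converge to $m$ in the weak-star topology of $L^\infty(0,\infty)$.

If calendars $\tau^\varepsilon$ converge to $\tau$, then $e^{-rt}\Lambda(a^\varepsilon(t))$ converges to $e^{-rt}\Lambda(a(t))$ in $L^1$. The penalty terms therefore converge, and the other terms converge by dominated convergence. Thus $J_\varepsilon(\tau^\varepsilon;M_\varepsilon)\to J(\tau;M)$.

Since the space of calendars is compact and $J(\cdot;M)$ is continuous, $J_\varepsilon(\cdot;M_\varepsilon)\to J(\cdot;M)$ uniformly. Passing to the limit in the best-response inequalities shows that $\sigma$ minimizes expected cost against $M$. It is a symmetric equilibrium. ∎

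### A.2 Proof of Proposition 3

*The equation.* We construct $\tilde M$ in Lemma 4 as the inverse of an increasing function $Q$, plus a constant. Put $\ell_-(x)=Q(x)-Q(x-1)$ and $\ell_+(x)=Q(x+1)-Q(x)$. When these lengths exceed $d$, equation (10) reads
$$
E[Q](x):=\frac{\ell_-}{Q'(x)}+\gamma\ell_-+\frac\gamma re^{-r\ell_+}-\int_0^1e^{-r[Q(x+y)-Q(x)]}dy=rk+\gamma d+\frac\gamma re^{-rd}. \tag{14}
$$
We first make $E[Q]$ constant and then choose $k$.

Write $\rho=e^{-r}$. The linearization of $E$ at $Q(x)=x$ multiplies $e^{i\omega x}$ by
$$
\chi(\omega)=(1+\gamma)(1-e^{-i\omega})(1-\rho e^{i\omega})-i\omega\Big[1-\frac{1-\rho e^{i\omega}}{r-i\omega}\Big].
$$
The last fraction equals $\int_0^1e^{(i\omega-r)y}dy$ and has modulus less than one. So $\chi\ne0$ at positive multiples of $2\pi$. At other $\omega>0$,
$$
\chi=(1-e^{-i\omega})(1-\rho e^{i\omega})(1+\gamma-\Phi),\qquad \Phi=\frac\omega2\Big(\cot\frac\omega2+i\Big)\Big[\frac1{1-\rho e^{i\omega}}-\frac1{r-i\omega}\Big].
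$$
Direct calculation gives $\operatorname{Im}\Phi=\omega\Theta/[2(r^2+\omega^2)]$, where
$$
\Theta=S\,(r^2+\omega^2)-r-\omega\cot\frac\omega2,\qquad S=\frac{1+\rho}{1+\rho^2-2\rho\cos\omega}.
$$

*A zero of $\chi$.* Set $r=r_0=\log2$, so that $\rho=1/2$. Then $\Theta\to-\infty$ as $\omega\downarrow2\pi$, and $\Theta>0$ at $3\pi$. Choose a zero $\omega_0\in(2\pi,3\pi)$ of $\Theta$, and set $\gamma_0=\Phi(\omega_0)-1$. Then $\chi(\omega_0)=0$. The imaginary part of this equation gives
$$
\tfrac12(1+\gamma_0)\sin\omega_0\ge\omega_0-\tfrac32 .
$$
Since $0<\sin\omega_0\le1$, we have $\gamma_0>0$.

Keep $(\gamma_0,r_0)$ fixed. Since $|\chi|\to\infty$ at infinity, $\chi$ has a largest positive zero, which we now call $\omega$. Then $\omega>2\pi$, and $\chi(n\omega)\ne0$ for all integers $|n|\ge2$.

*Transversality.* At this zero $\Theta=0$. As $S\ge2/3$, this forces $\cot(\omega/2)>3$, and hence $\cos\omega>4/5$. Therefore
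$$
S\le6,\qquad \frac{\partial S}{\partial r}=-\frac{2\cos\omega-1/4}{2(5/4-\cos\omega)^2}<-3 .
$$
It follows that $\partial\Theta/\partial r<-3\omega^2+12r_0-1<0$. The derivative of $(\gamma,r)\mapsto\chi(\omega)$ at $(\gamma_0,r_0)$ is thus an isomorphism from $\mathbb R^2$ to $\mathbb C$.

*Bifurcation.* Let $\mathcal X$ and $\mathcal Y$ be the spaces of real, $2\pi$-periodic, mean-zero functions of class $C^1$ and $C^0$, respectively. For small $f\in\mathcal X$, put $Q(x)=x+f(\omega x)$. Let $F(f,\gamma,r)\in\mathcal Y$ be $E[Q]$, as a function of $\vartheta=\omega x$, minus its mean. With $\omega$ fixed, $F$ is smooth, and $F(0,\gamma,r)=0$.

The derivative $D_fF(0,\gamma_0,r_0)$ is the isomorphism $-\omega\,d/d\vartheta$ plus a compact operator. It multiplies $e^{in\vartheta}$ by $\chi(n\omega)$. Between the subspaces of functions with no first harmonic it is injective, and hence an isomorphism by the Fredholm alternative.

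For $f_1\in\mathcal X$ with no first harmonic, consider
$$
\alpha^{-1}F\big(\alpha(\cos\vartheta+f_1),\gamma,r\big)=0 .
$$
The left side extends smoothly to $\alpha=0$, where $(f_1,\gamma,r)=(0,\gamma_0,r_0)$ is a solution. Its derivative in $(f_1,\gamma,r)$ at that point is an isomorphism: transversality covers the first harmonic, and the preceding paragraph covers the others. The implicit function theorem gives a solution for every small $\alpha\ne0$. For this solution, $E[Q]$ is constant, while $Q'$ is positive, periodic, and nonconstant.

*The remaining parameters.* Define $k$ by (14). As $\alpha,d\to0$,
$$
rk\to(1+\gamma_0)\Big[1-\frac{1-e^{-r_0}}{r_0}\Big]>0 .
$$
Fix a small $\alpha\ne0$. Choose $\ell_1\ge2$ so large that the second inequality in (2) holds for all small $d$, and put $T=2\ell_1$. Then choose $\ell_0$ small enough for the first inequality, and take $d<\ell_0$ small. For small $d$, the pair $(c,k)$ comes from a positive flow $g_0$ and a cost $\kappa>0$.

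All cycle lengths are close to one, so they lie in $[d,T]$. Lemma 4 applies, and the resulting equilibrium density is continuous, nonconstant, and periodic with period $2\pi/\omega$. ∎
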